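# The Engagement Reversal with Many Firms and Many Periods: A Sharp Terminal Criterion and Sufficient Conditions for Earlier Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Ghosh, and Dai (2026) show that a lone firm using a fallible AI engages its least-skilled workers most, whereas firms competing for mobile workers can do the opposite. Their reversal covers two firms, a power wage, and a restricted skill range. It concerns only the last of two periods, when a lone firm engages nobody. We strengthen it in two ways, for any number of firms. First, we remove the skill restriction and the power wage from the last period. For convex wage and skill-value schedules, pure equilibria exist and are symmetric at every skill below the AI benchmark, and the least and greatest equilibria are nondecreasing in skill if marginal fallback revenue covers the marginal wage. For power wages, whenever the earlier skill range is nonempty, a weaker inequality is necessary and sufficient for this monotonicity to hold at all sorting frictions. Second, we prove a same-period reversal over any finite horizon, under explicit conditions on the skill range, margins, curvature, the timing of investment, and the sorting friction. The symmetric pure equilibrium is then unique, and in every period its engagement is nondecreasing in skill while the lone firm's is nonincreasing. A counterexample shows that the timing condition cannot be dropped.

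*Key words:* human–AI work design, human capital, worker mobility, dynamic games

## 1. Introduction

In 2013, the Federal Aviation Administration urged airlines to give pilots more opportunities to fly by hand, because constant use of automation can degrade manual skill (FAA 2013). Employers that adopt AI face a similar choice. Keeping a person involved in a task that the machine does better costs output now, but it maintains the skill that will be needed when the machine fails. An employer must also decide which of its workers get this practice.

Singh, Ghosh, and Dai (2026), henceforth SGD, find that the answer depends on the labor market. A firm whose workers cannot leave directs engagement to the least skilled. Firms that attract workers through the skill a job builds can direct it to the most skilled. SGD call this the *engagement reversal*.

Their result leaves two gaps. Its mobility half (their Corollary 3) needs two firms, a power wage, a single-crossing restriction on skill, and a lower bound on the AI failure rate. Its two halves also refer to different periods. The decreasing policy is the single firm's in period 1, and the increasing policy is the competing firms' in period 2, when skill has no remaining fallback value. Whether mobility reverses engagement while firms still need a fallback is left open, and SGD list longer horizons as a direction for future work.

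We obtain three results, each for workers below the AI benchmark.

First, we extend the terminal reversal to any number of firms, all convex wage and skill-value schedules, and all such workers, with no single-crossing restriction (Proposition 2). Equilibria need not be unique at this level of generality, so the result concerns the least and greatest ones. It keeps the bound on the failure rate. In a class that contains every instance covered by SGD's corollary, we replace that bound by a weaker inequality that is necessary and sufficient for the reversal to hold at all sorting frictions.

Second, we prove the reversal period by period over any finite horizon (Proposition 3). This is our main result. It assumes that skill stays positive, and it places explicit conditions on margins, curvature, the timing of investment, and the sorting friction. The unique symmetric pure equilibrium then follows an explicit rule. For every horizon, there are instances in which, in the same period, a single firm fully engages a weak worker and ignores a strong one while competing firms do exactly the opposite.

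Third, the extension to earlier periods is false without the timing condition (Proposition 4). Competing firms can then fully engage a worker and ignore a slightly stronger one, although terminal engagement is nondecreasing in skill.

Section 2 discusses earlier work, and Section 3 states the model. Sections 4 and 5 treat the single firm and worker mobility. Section 6 concludes. All proofs are in the appendix.

## 2. Related Literature

One related literature asks how AI use changes skill. Caosun and Aral (2026) show that forward-looking adoption can lower skill in the long run. Huang and Vishnoi (2026) study path dependence under adaptive delegation, and Frigerio et al. (2026) and Lambiotte (2026) study adoption and skill loss in populations. These models do not have employers competing through engagement. SGD is the closest work, and we know of no later strengthening of its reversal. We take from it the model, the deviation argument behind terminal symmetry, and the scalar in our terminal criterion, which SGD use to describe the set of engaged workers.

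A second literature asks who pays for portable skill. Becker (1962) argues that competitive employers will not. Stevens (1994), Acemoglu and Pischke (1999), and Moen and Rosén (2004) examine how frictions and poaching change that conclusion, and Name-Correa and Yildirim (2026) add career concerns. The view of a job as a learning opportunity that attracts workers goes back to Rosen (1972). Our question is how investment is ordered across skill levels.

Our proofs borrow several established ideas. The terminal analysis uses the log-supermodularity of logit competition (Milgrom and Roberts 1990). Their comparative statics do not apply directly, because log payoffs here need not have increasing differences in engagement and skill. Our equilibrium rule is a strategic analogue of the monotone case of optimal stopping (Chow and Robbins 1961), and it front-loads investment as in Ben-Porath (1967). As in Harris and Laibson (2001), the slope of tomorrow's policy enters today's incentives, and controlling that term is the main difficulty.

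## 3. Model

We use SGD's model with $T$ periods and $n\ge2$ firms. Their case is $T=n=2$.

### 3.1. Production and Skill Dynamics

In period $t$, AI has capability $\alpha_t\in(0,1)$ and fails with probability $\pi_t\in(0,1)$. The path is known, with $\alpha_t$ nondecreasing and $\pi_t$ nonincreasing. Given learning and erosion parameters $\phi,\gamma>0$, write $\phi_t=\phi\pi_t(1-\pi_t)$ and $\gamma_t=\gamma(1-\pi_t)$.

A worker of skill $s\in[0,\alpha_t)$ who is engaged at level $h\in[0,1]$ has next-period skill $\max\{g_t(s,h),0\}$, where
$$g_t(s,h)=s+\big[(\phi_t+\gamma_t)h-\gamma_t\big](\alpha_t-s).$$
The employer earns the margin
$$M_t(s,h)=r\big[\alpha_t-\big(\pi_t+\delta(1-\pi_t)h\big)(\alpha_t-s)\big]-W(s).$$
Here $r>0$ is the revenue scale ($\lambda R$ in SGD), $\delta\in(0,1)$ is the worker's influence on AI output, and $W$ is the market wage. Workers value the skill they hold after period $T$ by a schedule $B$. Everyone discounts at $\beta\in(0,1]$. We maintain the following assumption throughout.

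**Assumption 1.** *$W$ and $B$ are continuous on $[0,1]$ and $C^2$ on $(0,1]$, with positive first and nonnegative second derivatives there. Also, $W(0)=0$, and $r\alpha_t>W(\alpha_t)$ and $\phi_t<1$ for all $t$.*

It follows that $g_t<\alpha_t$ and $0<1-\phi_t\le\partial_sg_t\le1+\gamma_t$. Margins are positive, because $M_t(\cdot,h)$ is concave and positive at $0$ and $\alpha_t$.

Engagement buys skill at a constant unit price:
$$M_t(s,h)=m_t(s)-c_t\,g_t(s,h),\qquad c_t=\frac{r\delta}{\phi\pi_t+\gamma}.\tag{1}$$
The function $m_t(s)=M_t(s,0)+c_tg_t(s,0)$ is concave, and $c_t$ is nondecreasing in $t$. A firm in effect chooses a point of the interval $Y_t(s)=[g_t(s,0),g_t(s,1)]$.

### 3.2. Worker Sorting

In each period, firms simultaneously post engagement levels for a worker. The worker then draws independent type-I extreme-value taste shocks of scale $\eta>0$ and picks an employer. If firm $j$'s offer is worth $U_j$ in discounted wages and post-horizon value, its share is $e^{U_j/\eta}/\sum_ie^{U_i/\eta}$. Workers choose afresh every period. We call $\eta$ the sorting friction and write
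$$\theta=\frac{n-1}{n\eta}.$$

Equilibria are in pure strategies. A *symmetric equilibrium* is a subgame-perfect equilibrium in which all firms post the same engagement after every history. We do not assume Markov strategies.

### 3.3. The Skill Domain

Our multiperiod results keep skill away from zero, as SGD's Assumption 3 does. The terminal result does not need this restriction.

**Assumption 2.** *There are compact intervals $I_t\subset(0,\alpha_t)$ for $t\le T$, and $I_{T+1}\subset(0,1)$, such that initial skill lies in $I_1$ and $Y_t(s)\subset I_{t+1}$ for all $s\in I_t$.*

## 4. The Single-Firm Benchmark

A single firm keeps its worker and maximizes the discounted sum of margins. Let $h_t^{\rm sf}(s)$ be its optimal engagement, taking the smallest in case of a tie. SGD's two-period targeting rule carries over by a standard concavity argument.

**Proposition 1.** *Under Assumption 2, in each period the single firm moves skill as close as possible to a target that does not depend on current skill. Its engagement $h_t^{\rm sf}$ is nonincreasing on $I_t$.*

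Skill has a constant price and a diminishing value to the firm, so workers who start further below the target receive more engagement.

## 5. Worker Mobility

### 5.1. Terminal Period: A Sharp Criterion

In this subsection, $\alpha,\pi,c,m$ denote period-$T$ quantities. Define
$$K=\big(r\alpha-W(\alpha)\big)\frac{B''(\alpha)}{B'(\alpha)},\qquad \Delta=r\pi-W'(\alpha)+(1+\gamma_T)K.$$
We say that the *terminal reversal holds* if the least and greatest equilibrium engagement levels in period $T$ are both nondecreasing on $[0,\alpha)$.

**Proposition 2.** *Let $n\ge2$.*

*(i) For every $\eta>0$ and $s\in[0,\alpha)$, the terminal game has an equilibrium, and all its equilibria are symmetric. There is a least and a greatest equilibrium.*

*(ii) If $r\pi\ge W'(\alpha)$, the terminal reversal holds for every $\eta>0$.*

*(iii) Suppose $B'$ is log-concave, and either $K<c$ or $m'(\alpha)\ge0$. Then the terminal reversal holds for every $\eta>0$ if and only if $\Delta\ge0$. If $\Delta<0$, there are $\eta$ and $s<s'$ such that every equilibrium engages worker $s$ and no equilibrium engages worker $s'$.*

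To compare with SGD, take $B=W=s^b$ with $b>1$, for which $B'$ is log-concave. Their Corollary 3 assumes $n=2$ and $r\pi\ge W'(\alpha)$. It applies on a single-crossing domain that excludes the lowest skills and is nonempty exactly when $K<c$. Whenever that domain is nonempty, part (iii) gives the exact condition, on the whole skill range and for any $n$. The scalar $\Delta_2$ in their Proposition 4 equals $\alpha\Delta$.

Both improvements matter in SGD's own calibrations. With the parameters of their Figure 2 and $B=W$, we have $K\approx0.55>c\approx0.38$. Their domain is therefore empty, but part (ii) applies. In the table of their Section OA.4, the condition $r\pi\ge W'(\alpha)$ fails in five of six rows, whereas $\Delta>0.3$ in all six.

The term $(1+\gamma_T)K$ explains the difference. A firm's margin may fall with skill, provided that the worker's valuation of further skill rises fast enough to compensate. If $(1+\gamma_T)K\ge W'(\alpha)$, then $\Delta\ge0$ however rarely AI fails.

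### 5.2. Earlier Periods: A Look-Ahead Rule

Before the last period, engagement also changes future profit, which all $n$ firms share, and future engagement. Our candidate equilibrium values skill as though the worker will never be engaged again. Set $V^0_{T+1}=B$ and $P^0_{T+1}=0$, and let
$$V_t^0(s)=W(s)+\beta V^0_{t+1}(g_t(s,0)),\qquad P_t^0(s)=M_t(s,0)+\beta P^0_{t+1}(g_t(s,0)).$$
These finite sums are the worker's value and industry profit under permanent disengagement. Define the gain from a unit of skill,
$$G_t(s,h)=\beta\Big[\theta M_t(s,h)\,(V^0_{t+1})'(y)+\tfrac1n(P^0_{t+1})'(y)\Big],\qquad y=g_t(s,h).$$
The first term is the sorting motive. The second is one firm's share of the fallback motive. The *look-ahead rule* compares this gain with the price of skill:
$$h_t^*(s)=\begin{cases}0&\text{if }G_t(s,0)\le c_t,\\ 1&\text{if }G_t(s,1)\ge c_t,\\ \text{the root of }G_t(s,h)=c_t&\text{otherwise.}\end{cases}\tag{2}$$

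Three further assumptions, all stated in primitives, will justify this rule.

**Assumption 3 (Margins).** *For $t\le T$ and $s\in I_t$: (a) $r\pi_t\ge W'(s)$; and (b) $M_\tau(s',0)\le nM_t(s,1)$ whenever $t<\tau\le T$ and skill $s'$ can be reached in period $\tau$ from $s$.*

Part (a) is SGD's bound on the failure rate. Part (b) says that the margin on a worker cannot grow by more than a factor of $n$.

**Assumption 4 (Curvature).** *For $t\le T$, $s\in I_t$, and $y\in Y_t(s)$, with $V=V^0_{t+1}$ and $P=P^0_{t+1}$ evaluated at $y$:*

*(a) $M_t(s,0)V''<c_tV'$;*

*(b) if $\beta P'>c_t$, then $\theta M_t(s,0)\big(V''-\beta (V')^2/\eta\big)+P''/n<0$.*

For $t=T$ and a power wage, part (a) is SGD's single-crossing condition and part (b) is vacuous. Part (b) applies only where skill is worth more to the industry than it costs, so that firms are tempted to free ride. It holds whenever $\eta V''<\beta(V')^2$.

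**Assumption 5 (Timing).** *For $t<T$, $s\in I_t$, and every $y\in Y_t(s)$ with $G_{t+1}(y,0)\ge c_{t+1}$,*
$$\beta\Big[\theta M_t(s,1)W'(y)+\frac{r\pi_{t+1}-W'(y)}{n}+\mu\,(1-\phi_{t+1})c_{t+1}\Big]>c_t,\tag{3}$$
*where $\mu=\mu_t(s,y)=\min\{1,\,M_t(s,1)/M_{t+1}(y,0)\}$.*

In words, skill that is worth building tomorrow is worth building today. Building it early earns one more period of sorting and fallback returns and saves part of tomorrow's cost.

### 5.3. The Reversal in Every Period

**Proposition 3.** *Let $T\ge2$ and $n\ge2$. Suppose Assumptions 2–5 hold and*
$$\eta\le(n-1)M_t(s,1)\qquad\text{for all }t<T,\ s\in I_t.\tag{4}$$

*(i) The game has a unique symmetric equilibrium, given by the look-ahead rule (2).*

*(ii) Once a worker is less than fully engaged, that worker is never engaged again.*

*(iii) In every period, $h_t^*$ is continuous and nondecreasing on $I_t$, whereas $h_t^{\rm sf}$ is nonincreasing. Under mobility, an initially stronger worker receives at least as much engagement as a weaker one in every period.*

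The effect of mobility, $h_t^*-h_t^{\rm sf}$, is therefore nondecreasing in skill. In any period, every worker whose engagement mobility raises is more skilled than every worker whose engagement it lowers.

Condition (4) has a simple reading. A higher future wage attracts workers today, which a firm values at $\theta M_t$. It also has to be paid later, and the firm bears a fraction $1/n$ of that cost. Under (4), the first weight is at least the second. Convex wages then make skill more valuable at the top. A single firm bears only the cost, so the same convexity pushes its investment toward the bottom.

When $B=W$, the timing assumption follows from an inequality that involves neither $\eta$ nor $n$. Let $\Lambda_T=\beta$ and $\Lambda_t=\beta[1+(1+\gamma_{t+1})\Lambda_{t+1}]$.

**Lemma 1.** *Suppose $B=W$, Assumptions 2 and 3(a) hold, and (4) holds for $1<t<T$. Then Assumption 5 holds if, for all $t<T$, $s\in I_t$, and $y\in Y_t(s)$,*
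$$\beta\,\mu_t(s,y)\big(1-\phi_{t+1}+1/\Lambda_{t+1}\big)\,c_{t+1}>c_t.$$

With two periods, this reduces to a bound on margin growth. We can then also dispense with (4) and say exactly which motive prevails.

**Corollary 1.** *Let $T=2$ and $B=W$ with $W''>0$. Suppose Assumptions 2, 3(a), and 4 hold, and*
$$M_2(y,0)<[1+\beta(1-\phi_2)]\,M_1(s,1)\qquad\text{for all }s\in I_1,\ y\in Y_1(s).$$
*Then (2) is the unique symmetric equilibrium. Where $0<h_1^*(s)<1$, the slope of $h_1^*$ has the sign of $\hat\eta-\eta$, where, at $h=h_1^*(s)$ and $y=g_1(s,h)$,*
$$\hat\eta=(n-1)\,\frac{M_1\,(V_2^0)''(y)+(V_2^0)'(y)\,\partial_sM_1/\partial_sg_1}{W''(y)}\ \ge\ (n-1)M_1 .$$

SGD's period-1 characterization (their Proposition 6) needs a sufficiently large $\eta$, and it needs terminal engagement to stay at one corner for every period-1 choice. Corollary 1 replaces those two restrictions by its curvature and margin conditions.

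The next two examples show that the hypotheses allow a complete reversal within one period.

**Example 1.** Let $T=n=2$, $B=W=s^{1.1}$, $(\alpha_1,\alpha_2)=(0.85,0.9)$, $(\pi_1,\pi_2)=(0.5,0.45)$, $r=8$, $\beta=0.95$, $\phi=0.5$, $\gamma=0.3$, $\delta=1/6$, and $\eta=4.5$. Proposition 3 applies with $I_1=[0.5,0.8]$, and period-1 engagement is as follows.

| | $s=0.5$ | $s=0.8$ |
|---|---|---|
| Single firm | 1 | 0 |
| Worker mobility | 0 | 1 |

**Example 2.** For every $T\ge2$, there is an instance with $n=2$, $B=W=s^{1.1}$, and slow skill dynamics to which Proposition 3 applies, with $h_1^{\rm sf}(0.4)=h_1^*(0.8)=1$ and $h_1^{\rm sf}(0.8)=h_1^*(0.4)=0$.

### 5.4. Failure Without the Timing Condition

**Proposition 4.** *There is an instance with $T=n=2$ and strictly convex $W$ and $B$ that satisfies every hypothesis of Proposition 3 except Assumption 5, and in which the reversal fails. Specifically, there are initial skills $s<s'$, each with a unique symmetric equilibrium, such that period-1 engagement is $1$ at $s$ and $0$ at $s'$.*

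The weaker worker will enter period 2 in the range where engagement rises steeply with skill. Skill acquired today therefore earns that worker more engagement tomorrow, which makes today's offer attractive. The stronger worker will be fully engaged tomorrow in any case. Assumption 5 rules out this pattern by ensuring that such a worker is fully engaged today as well.

## 6. Concluding Remarks

The terminal reversal does not depend on duopoly, power wages, or single crossing. Under Assumptions 2–5 and the friction bound (4), the reversal also holds in every earlier period, while the fallback motive is still active. Proposition 4 shows that the terminal pattern alone does not imply this.

Several questions remain. Proposition 2(iii) does not cover the case in which both $K\ge c$ and $m'(\alpha)<0$. The conditions of Proposition 3 are sufficient, and we do not claim that they are necessary. In particular, the inequality in Lemma 1 becomes harder to satisfy as the remaining horizon grows. Before the last period, our uniqueness result covers only symmetric equilibria, and SGD show that asymmetric ones can arise in this model. An infinite horizon would also require treating workers whose skill erodes to zero.

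## Appendix: Proofs

### Proof of Proposition 1

By (1), the firm's value satisfies $J_{T+1}=0$ and
$$J_t(s)=m_t(s)+\max_{y\in Y_t(s)}\{\beta J_{t+1}(y)-c_ty\}.$$
The endpoints of $Y_t(s)$ are affine in $s$, so by induction $J_t$ is continuous and concave. Let $s_t^*$ be the least maximizer of $\beta J_{t+1}(y)-c_ty$ on $I_{t+1}$. The least optimal choice is the point of $Y_t(s)$ nearest to $s_t^*$. Hence $h_t^{\rm sf}(s)$ is the truncation to $[0,1]$ of
$$\frac{1}{\phi_t+\gamma_t}\Big(1+\gamma_t-\frac{\alpha_t-s_t^*}{\alpha_t-s}\Big).$$
If $s_t^*\le\alpha_t$, this expression is nonincreasing in $s$. Otherwise it exceeds $1$ for all $s$, because $\phi_t<1$. *Q.E.D.*

### Proof of Proposition 2

We drop the subscript $T$, except on $\gamma_T$. To account for the floor on skill, set $B(y)=B(0)$ for $y<0$. The extension is convex and Lipschitz, and $B'$ denotes its right derivative. Put $v=\beta B/\eta$ and $F(s,h)=B'(g(s,h))M(s,h)$.

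A firm that offers $u\in Y(s)$ while all others offer $y$ has share $\sigma(u,y)=[1+(n-1)e^{v(y)-v(u)}]^{-1}$. Its log payoff is Lipschitz in $u$, with right derivative
$$\psi(u;y,s)=\big(1-\sigma(u,y)\big)v'(u)-\frac{c}{m(s)-cu}.$$
Wherever $m(s)-cu>0$, this expression is nondecreasing in $y$ and in the value $m(s)$. At $y=g(s,h)$,
$$\psi(y;y,s)=\frac{\beta\theta F(s,h)-c}{M(s,h)}.\tag{A1}$$

**Part (i).** Consider two firms $i,j$ in an equilibrium. Let $x_i,x_j$ be their weights $e^v$, let $M_i,M_j$ be their margins, and let $X$ be the total weight of the other firms. Neither firm gains by copying the other, so
$$\frac{x_iM_i}{x_i+x_j+X}\ge\frac{x_jM_j}{2x_j+X},\qquad \frac{x_jM_j}{x_i+x_j+X}\ge\frac{x_iM_i}{2x_i+X}.$$
Multiplying gives $(2x_i+X)(2x_j+X)\ge(x_i+x_j+X)^2$, that is, $(x_i-x_j)^2\le0$. The two inequalities then give $M_i=M_j$, so $h_i=h_j$.

Let $N^-(s)$ be the set of common engagement levels from which no downward deviation is profitable. Define $N^+(s)$ likewise for upward deviations. Both sets are closed, $0\in N^-(s)$, and $1\in N^+(s)$. The equilibria form their intersection.

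Let $\bar h(s)=\max N^-(s)$. If $\bar h(s)$ were not an equilibrium, some best reply $h'$ to it would exceed it. For every feasible $z<y'=g(s,h')$, we would then have
$$\int_z^{y'}\psi(u;y',s)\,du\ \ge\ \int_z^{y'}\psi\big(u;g(s,\bar h(s)),s\big)\,du\ \ge\ 0.$$
This puts $h'$ in $N^-(s)$, a contradiction. So $\bar h(s)$ is the greatest equilibrium. The mirror argument shows that $\underline h(s)=\min N^+(s)$ is the least.

**Claim A1.** *If $m$ and every $F(\cdot,h)$ are nondecreasing on $[0,\alpha)$, then so are $\underline h$ and $\bar h$.*

*Proof.* Fix $s<s'$ and $h$, and put $y=g(s,h)$ and $y'=g(s',h)$, so that $y<y'$. Each $u\in[y,y']$ equals $g(s_u,h)$ for some $s_u\in[s,s']$.

Suppose $h\in N^-(s)$ and $h>0$. Small downward deviations are unprofitable and $B'$ is nondecreasing, so $\beta\theta F(s,h)\ge c$. By (A1),
$$\psi(u;y',s')\ge\psi(u;u,s_u)\ge0\qquad\text{for }u\in[y,y'].$$
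Any $z\in Y(s')$ with $z<y$ also lies in $Y(s)$, and therefore
$$\int_z^y\psi(u;y',s')\,du\ge\int_z^y\psi(u;y,s)\,du\ge0.$$
Together these show that $\int_z^{y'}\psi(u;y',s')\,du\ge0$ for every $z\in Y(s')$ below $y'$. Hence $N^-(s)\subset N^-(s')$, and $\bar h(s)\le\bar h(s')$.

Now suppose $h\in N^+(s')$ and $h<1$, so that $\beta\theta F(s',h)\le c$. For $u\in[y,y']\cap Y(s)$, we have $\psi(u;y,s)\le\psi(u;u,s_u)\le0$. Any $z\in Y(s)$ with $z>y'$ also lies in $Y(s')$, and
$$\int_{y'}^z\psi(u;y,s)\,du\le\int_{y'}^z\psi(u;y',s')\,du\le0.$$
Hence $N^+(s')\subset N^+(s)$, and $\underline h(s)\le\underline h(s')$. This proves the claim.

**Part (ii).** If $r\pi\ge W'(\alpha)$, then $\partial_sM\ge0$ and $m'=\partial_sM+c\,\partial_sg>0$. Both factors of $F$ are nonnegative and nondecreasing in $s$, so Claim A1 applies.

**Part (iii).** Note that $\Delta=m'(\alpha)-(1+\gamma_T)(c-K)$. Under the hypothesis, $\Delta\ge0$ therefore implies $m'(\alpha)\ge0$, and $\Delta<0$ implies $K<c$.

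Suppose $\Delta\ge0$. Then the concave function $m$ is nondecreasing. Fix $h$ and let $a=\partial_sg\in(0,1+\gamma_T]$. On the interval where $g(s,h)>0$, the function $\log F(s,h)$ is concave in $s$, because $B'$ is log-concave and $M$ is concave and positive. As $s\uparrow\alpha$, its slope tends to
$$\frac{m'(\alpha)-a(c-K)}{r\alpha-W(\alpha)}.$$
The numerator is affine in $a$. It equals $m'(\alpha)\ge0$ at $a=0$ and $\Delta\ge0$ at $a=1+\gamma_T$. Hence $F(\cdot,h)$ is nondecreasing where $g>0$. It is also right-continuous and vanishes where $g<0$, so it is nondecreasing on $[0,\alpha)$. Claim A1 applies.

Suppose $\Delta<0$. As $s\uparrow\alpha$, we have $\partial_sF(s,0)\to B'(\alpha)\Delta<0$. Moreover, $\partial_hF=\partial_hg\,(B''M-cB')$, and the last factor tends to $B'(\alpha)(K-c)<0$ uniformly in $h$. We can thus choose $s<s'$ near $\alpha$ such that $F(s,0)>F(s',0)>0$ and $F(s',\cdot)$ is decreasing. Choose $\eta$ so that
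$$\beta\theta F(s,0)>c>\beta\theta F(s',0).$$
By (A1), zero engagement is not an equilibrium at $s$. At $s'$, every positive common level admits a profitable small reduction. *Q.E.D.*

### Proof of Proposition 3

Steps 1–3 study the look-ahead rule without assuming that it is an equilibrium. Steps 4–6 show that it is the only symmetric one.

**Step 1: The rule is well defined and monotone.** Each map $g_t(\cdot,0)$ is affine and increasing. By induction, $V_t^0$ is convex with positive slope. Likewise, $P_t^0$ is concave, and its slope is nonnegative by Assumption 3(a). The sum $V_t^0+P_t^0$ is convex, because wages cancel in it.

With $V=V^0_{t+1}$ and $P=P^0_{t+1}$ evaluated at $g_t(s,h)$,
$$\partial_hG_t=\beta\,\partial_hg_t\big[\theta(M_tV''-c_tV')+P''/n\big],$$
$$\partial_sG_t=\beta\big[\theta V'\,\partial_sM_t+\partial_sg_t\,(\theta M_tV''+P''/n)\big].\tag{A2}$$
The first derivative is negative by Assumption 4(a). In the second, $\partial_sM_t\ge0$ by Assumption 3(a). If $t=T$, then $P''=0$. If $t<T$, then (4) gives $\theta M_t\ge1/n$, so $\theta M_tV''+P''/n\ge(V''+P'')/n\ge0$. In both cases $\partial_sG_t\ge0$.

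By the implicit function theorem, $h_t^*$ is well defined, Lipschitz, nondecreasing, and $C^1$ except at no more than two points. The transition $y_t(s)=g_t(s,h_t^*(s))$ is strictly increasing. Define the values under the rule by $V_{T+1}=B$, $P_{T+1}=0$, and
$$V_t(s)=W(s)+\beta V_{t+1}(y_t(s)),\qquad P_t(s)=M_t(s,h_t^*(s))+\beta P_{t+1}(y_t(s)).$$
These functions are Lipschitz and $C^1$ off a finite set, and $V_t$ is increasing.

Let $E_t=\{s\in I_t:G_t(s,0)\ge c_t\}$ and $E_{T+1}=\emptyset$. Each $E_t$ is a closed upper subinterval of $I_t$, possibly empty. Off $E_t$ we have $h_t^*=0$. On $E_t$ we have $G_t(s,h_t^*(s))\ge c_t$.

**Step 2: Engagement is front-loaded.** Assumption 5 enters only through the following claim.

**Claim A2.** *Let $t<T$, $s\in I_t$, $y\in Y_t(s)\cap E_{t+1}$, and $h'\in[0,1]$. Suppose $p,q\ge0$ satisfy $\beta[\theta M_{t+1}(y,h')p+q/n]\ge c_{t+1}$. With $a=\partial_sg_{t+1}(y,h')$, put*
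$$\tilde p=W'(y)+\beta ap,\qquad \tilde q=\partial_sM_{t+1}(y,h')+\beta aq.$$
*Then $\beta[\theta M_t(s,1)\tilde p+\tilde q/n]>c_t$.*

*Proof.* We have $M_t(s,1)\ge\mu M_{t+1}(y,h')$, $\mu\le1$, and $a\ge1-\phi_{t+1}$. Hence
$$\beta a\,[\theta M_t(s,1)p+q/n]\ge\mu(1-\phi_{t+1})c_{t+1}.$$
Also, $\partial_sM_{t+1}(y,h')\ge r\pi_{t+1}-W'(y)$. The claim now follows from (3).

Apply the claim with $h'=0$, taking $p$ and $q$ to be the slopes of $V^0_{t+2}$ and $P^0_{t+2}$ at $g_{t+1}(y,0)$. Its hypothesis is then the definition of $E_{t+1}$, and it gives
$$\beta\big[\theta M_t(s,1)(V^0_{t+1})'(y)+(P^0_{t+1})'(y)/n\big]>c_t\qquad\text{for }y\in Y_t(s)\cap E_{t+1}.\tag{A3}$$
If $Y_t(s)$ meets $E_{t+1}$, its upper endpoint lies in $E_{t+1}$, and (A3) at that endpoint reads $G_t(s,1)>c_t$. Therefore
$$Y_t(s)\cap E_{t+1}\ne\emptyset\quad\Longrightarrow\quad h_t^*(s)=1.\tag{A4}$$
So if $h_t^*(s)<1$, the next skill lies outside $E_{t+1}$ and receives zero engagement. By iteration, so does every later skill. In particular, $(V_t,P_t)=(V_t^0,P_t^0)$ on $I_t\setminus E_t$, and by continuity on its closure.

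**Step 3: Inequality (A3) also holds for the true values.** Fix $t<T$ and $s\in I_t$. We show that
$$\beta\big[\theta M_t(s,1)V_{t+1}'(y)+P_{t+1}'(y)/n\big]>c_t\tag{A5}$$
for all but finitely many $y\in Y_t(s)\cap E_{t+1}$.

First hold future engagement fixed. Set $p_{T+1}=B'$ and $q_{T+1}=0$, and define
$$p_j(x)=W'(x)+\beta\,\partial_sg_j\;p_{j+1}(y_j(x)),\qquad q_j(x)=\partial_sM_j+\beta\,\partial_sg_j\;q_{j+1}(y_j(x)),$$
with partial derivatives evaluated at $(x,h_j^*(x))$. These functions are nonnegative. By Step 2, they equal the slopes of $V_j^0$ and $P_j^0$ off $E_j$. We claim that, for all $t<T$ and $s\in I_t$,
$$\beta\big[\theta M_t(s,1)p_{t+1}(y)+q_{t+1}(y)/n\big]>c_t\qquad\text{for }y\in Y_t(s)\cap E_{t+1}.\tag{A6}$$

Argue by backward induction on $t$. Let $h'=h_{t+1}^*(y)$ and $y'=y_{t+1}(y)$, and apply Claim A2 with $p=p_{t+2}(y')$ and $q=q_{t+2}(y')$. If $y'\notin E_{t+2}$, as is always the case when $t=T-1$, the claim's hypothesis reads $G_{t+1}(y,h')\ge c_{t+1}$. This holds because $y\in E_{t+1}$. If $y'\in E_{t+2}$, then $h'=1$ by (A4), and the hypothesis follows from (A6) for period $t+1$. This proves (A6).

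Now add the response of future engagement. Let $w=\theta M_t(s,1)$, and let $s_{t+1}=y,s_{t+2},\dots,s_{T+1}$ be the path under the rule. The transitions are strictly increasing. So for all but finitely many $y$, this path avoids the endpoints of every $I_j$ and the kinks of every $h_j^*$. Along such a path, put
$$D_j=w(V_j'-p_j)+(P_j'-q_j)/n.$$
Then $D_{T+1}=0$, and the chain rule and (1) give
$$D_j=\beta\,\partial_sg_j\,D_{j+1}+\partial_hg_j\;(h_j^*)'\,\Big[\beta\big(wV_{j+1}'+P_{j+1}'/n\big)-c_j/n\Big].$$

The last term vanishes unless $0<h_j^*(s_j)<1$. In that case $s_{j+1}\notin E_{j+1}$, so $V_{j+1}'$ and $P_{j+1}'$ are the nonnegative slopes of $V^0_{j+1}$ and $P^0_{j+1}$. Assumption 3(b) gives $w\ge\theta M_j/n$, and $P'_{j+1}/n\ge P'_{j+1}/n^2$. The bracket is therefore at least $(G_j-c_j)/n=0$. Since $(h_j^*)'\ge0$, backward induction gives $D_{t+1}\ge0$. Together with (A6), this proves (A5).

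**Step 4: The gain from a deviation.** Suppose the rule is followed after every history from period $t+1$ on. A worker entering that period with skill $u$ has value $V_{t+1}(u)$, plus a constant from the taste shocks. Each firm has value $P_{t+1}(u)/n$. Fix $s\in I_t$, and write $v=\beta V_{t+1}/\eta$ and $Q=\beta P_{t+1}/n$.

If all firms offer $y=g_t(s,h)$, each earns $M/n+Q(y)$, where $M=M_t(s,h)$. A firm that deviates to $z$ has share $\sigma=[1+(n-1)e^{v(y)-v(z)}]^{-1}$ and earns
$$\sigma\,[M-c_t(z-y)+Q(z)]+(1-\sigma)Q(y).$$
Because $1/(n\sigma)=1-\frac{n-1}{n}(1-e^{v(y)-v(z)})$, its gain is
$$\sigma\Big[Q(z)-Q(y)-c_t(z-y)+\tfrac{n-1}{n}M\big(1-e^{v(y)-v(z)}\big)\Big]=\sigma\int_y^z d(u)\,du,\tag{A7}$$
where
$$d(u)=\beta\big[\theta\,\omega(u)V_{t+1}'(u)+P_{t+1}'(u)/n\big]-c_t,\qquad \omega(u)=Me^{v(y)-v(u)}.$$

**Step 5: No other common level is an equilibrium.** Let $h$ be a symmetric equilibrium of this stage game.

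If $y\notin E_{t+1}$, then $d$ is continuous near $y$, and $d(y)=G_t(s,h)-c_t$. Ruling out small deviations requires $d(y)\le0$ if $h<1$, and $d(y)\ge0$ if $h>0$. Since $G_t$ is strictly decreasing in $h$, this forces $h=h_t^*(s)$.

If $y\in E_{t+1}$ and $h<1$, then $\omega(u)>M_t(s,1)$ for $u$ slightly above $y$. These points lie in $E_{t+1}$, so (A5) gives $d>0$ at almost all of them. A small increase is then profitable. Hence $h=1$, which equals $h_t^*(s)$ by (A4).

**Step 6: The rule admits no profitable deviation.** Let $h=h_t^*(s)$. By (A7), it suffices to show that, almost everywhere on $Y_t(s)$, we have $d\ge0$ below $y$ and $d\le0$ above $y$.

Let $Z=Y_t(s)\setminus E_{t+1}$, a lower subinterval of $Y_t(s)$. On its closure, write $V=V^0_{t+1}$ and $P=P^0_{t+1}$, and define
$$d^0=\beta[\theta\omega V'+P'/n]-c_t.$$
By Step 2, $d^0$ is $C^1$ on this closure and equals $d$ on $Z$. Its derivative is
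$$(d^0)'=\beta\big[\theta\omega\big(V''-\beta(V')^2/\eta\big)+P''/n\big].$$

We show that this derivative is negative at every zero $u$ of $d^0$. First, $\omega(u)\le M_t(s,0)$ at such a zero. This is immediate if $u\ge y$. If $u<y$, then $u=g_t(s,h'')$ for some $h''<h$, and $G_t(s,h'')>G_t(s,h)\ge c_t$. The equation $d^0(u)=0$ then forces $\omega(u)<M_t(s,h'')\le M_t(s,0)$. There are now two cases.

- If $\beta P'(u)>c_t$, then $(d^0)'(u)<0$ by Assumption 4(b), because $0<\omega(u)\le M_t(s,0)$ and $P''\le0$.
- If $\beta P'(u)\le c_t$, then $d^0(u)=0$ gives $\beta\theta\omega V'\ge\frac{n-1}{n}c_t$. Hence $\beta V'/\eta\ge c_t/M_t(s,0)>V''/V'$ by Assumption 4(a), and again $(d^0)'(u)<0$.

Consequently, $d^0$ is positive to the left of any point where it is nonnegative. It is negative to the right of any point where it is nonpositive.

Suppose $Z=Y_t(s)$. Then $d^0(y)=G_t(s,h)-c_t$ is nonnegative if $h>0$ and nonpositive if $h<1$, which gives the required signs.

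Suppose instead that $Y_t(s)$ meets $E_{t+1}$. Then $h=1$ by (A4), so $\omega\ge M_t(s,1)$ on $Y_t(s)$. By (A5), $d>0$ almost everywhere on $Y_t(s)\cap E_{t+1}$. If $Z$ is nonempty, its right endpoint lies in $E_{t+1}$, and $d^0$ is positive there by (A3). Hence $d^0>0$ on all of $Z$, and the required signs hold again.

Backward induction on Steps 4–6 proves part (i). Part (ii) follows from Step 2. Part (iii) follows from Proposition 1 and the monotonicity of $h_t^*$ and $y_t$ in Step 1. *Q.E.D.*

### Proof of Lemma 1

Fix $y$ as in Assumption 5. Put $M=M_{t+1}(y,0)$ and
$$\rho=\theta MW'(y)+\big(r\pi_{t+1}-W'(y)\big)/n.$$
Let $s_{t+2},\dots,s_{T+1}$ be the path from $y$ under disengagement. Each of these skills is at most $y$. Expanding $V^0_{t+2}$ and $P^0_{t+2}$ expresses $G_{t+1}(y,0)$ as a combination, with positive weights summing to $\Lambda_{t+1}$, of the terms
$$(\theta M-1/n)W'(s_j)+r\pi_j/n\quad(t+2\le j\le T)\qquad\text{and}\qquad\theta MW'(s_{T+1}).$$
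Terms of the first kind occur only if $t+1<T$. In that case $\theta M\ge1/n$ by (4) and $\pi_j\le\pi_{t+1}$, so each is at most $\rho$. The last term is at most $\rho$ by Assumption 3(a).

Thus $\Lambda_{t+1}\rho\ge G_{t+1}(y,0)\ge c_{t+1}$. The left side of (3) is at least $\beta\mu[\rho+(1-\phi_{t+1})c_{t+1}]$, which exceeds $c_t$ by the assumed inequality. *Q.E.D.*

### Proof of Corollary 1

Since $1+\beta(1-\phi_2)\le2\le n$, the margin bound implies Assumption 3(b). It also gives $\mu[1+\beta(1-\phi_2)]>1$. With $\Lambda_2=\beta$ and $c_2\ge c_1$, Lemma 1 yields Assumption 5.

For $T=2$, the proof of Proposition 3 uses (4) only to sign $\partial_sG_1$. That sign plays no role in existence or uniqueness, which involve $E_2$, $V_2$, and $P_2$ but not $E_1$, $V_1$, or $P_1$. So (2) is the unique symmetric equilibrium.

At an interior point, the slope of $h_1^*$ has the sign of $\partial_sG_1$. Since $(P_2^0)''=-W''$, equation (A2) gives
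$$\partial_sG_1=\frac{\beta\,\partial_sg_1\,W''(y)}{n}\Big(\frac{\hat\eta}{\eta}-1\Big).$$
The lower bound on $\hat\eta$ follows from $(V_2^0)''\ge W''$ and $\partial_sM_1\ge0$. *Q.E.D.*

### Verification of Examples 1 and 2

In both examples, $I_{t+1}$ is the set of skills reachable from $I_t$.

**Example 1.** Here $\theta=1/9$, $c_1\approx2.424$, $c_2\approx2.540$, $I_2=[0.4475,0.80625]$, and $\min I_3>0.372$. All margins lie between $4.6$ and $6.1$. This gives (4) and the margin bound of Corollary 1, and hence Assumptions 3(b) and 5. Assumption 3(a) holds because $r\pi_t\ge3.6>1.1>W'$.

In both periods, $V''/V'\le0.1\cdot1.165/0.372<0.32$. Assumption 4(a) follows from $6.1\cdot0.32<c_1$. Assumption 4(b) follows from $(V_2^0)'>2.1$ and $4.5\cdot0.32<0.95\cdot2.1$.

The single firm's target solves $W'(s^*)=3.6-c_1/\beta$, so $s^*\approx0.617$. It lies above $g_1(0.5,1)\approx0.544$ and below $g_1(0.8,0)\approx0.793$, which gives the first row of the table.

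The triple $(M_1,(V_2^0)',(P_2^0)')$ is approximately $(4.933,2.118,2.585)$ at $(s,h)=(0.5,0)$ and $(5.784,2.266,2.523)$ at $(0.8,1)$. Hence $G_1(0.5,0)\approx2.33<c_1<2.58\approx G_1(0.8,1)$, which gives the second row.

**Example 2.** Take $\alpha_t=0.9$, $\pi_t=1/2$, $r=8$, $\beta=1$, and $I_1=[0.4,0.8]$. Write $M(s)=3.6+4s-W(s)$, and set
$$c=(T-1)\big(4-W'(0.6)\big),\qquad \theta=\frac1{2\eta}=\frac{c}{2T\,M(0.6)\,W'(0.6)}.$$
Let $\phi=\gamma=\varepsilon$ and $\delta=3c\varepsilon/16$, so that $c_t=c$.

As $\varepsilon\downarrow0$, we have $I_t\to I_1$, $g_t(s,h)\to s$, $M_t\to M$, $V^0_{t+1}\to(T-t+1)W$, and $P^0_{t+1}\to(T-t)M$. The functions converge uniformly near $I_1$, together with two derivatives.

On $I_1$, we have $4.8<M<6.1$, $1<W'<1.1$, and $W''/W'\le1/4$. Hence $c>2.9$ and
$$\theta M>\frac{T-1}{T}\cdot\frac{2.9}{2.2}\cdot\frac{4.8}{6.1}>\frac12 .$$
In the limit, therefore, (4) and Assumption 3 hold strictly, and $\eta<6.1$. Assumption 4(a) holds because $MV''/V'<1.6<c$. Assumption 4(b) holds because $\eta V''/V'<1.6<2<V'$ for $t<T$. The left side of (3) tends to $\theta MW'+(4-W')/2+c$, which exceeds $c$. All hypotheses thus hold for small $\varepsilon$.

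The gain $G_1$ tends to $[T\theta M-(T-1)/2]W'+2(T-1)$. This limit is strictly increasing in $s$ and equals $c$ at $s=0.6$. So $h_1^*(0.4)=0$ and $h_1^*(0.8)=1$ for small $\varepsilon$.

For the single firm, fix any later engagement levels. The derivative of total profit in $h_1$, divided by $\partial_hg_1$, tends to $(T-1)(4-W'(s))-c$, uniformly in those levels. This limit is positive at $0.4$ and negative at $0.8$, which gives the stated choices. *Q.E.D.*

### Proof of Proposition 4

We start with linear schedules. Let $W(s)=s$, $B(s)=4s$, $\alpha_t=0.9$, $\pi_t=\beta=1/2$, $r=5$, $\phi=0.2$, $\gamma=0.1$, $\delta=0.08$, and $\eta=1.545$. Then $c_t=2$ and $\theta=1/3.09$. In terms of the gap $x=0.9-s$, the margin is $3.6-(1.5+0.2h)x$, and the next gap is $(1.05-0.1h)x$.

Take $I_1=[0.58,0.62]$, and let $I_2$ and $I_3$ be the reachable sets. All margins lie in $(3,3.3)$, the functions $V^0_t$ are affine, and $\beta(P_2^0)'=0.75<2$. So Assumptions 1–4 and (4) hold.

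In period 2, $G_2=2M_2/3.09$, and Steps 4–6 of the proof of Proposition 3 apply with $E_3=\emptyset$. The equilibrium has two relevant regimes.

- For $x<0.30$, engagement is full. There $V_2'=1+2(0.95)=2.9$ and $P_2'=1.7$.
- For $0.30<x<0.34$, engagement is interior and holds the margin at $3.09$. There $P_2'=0$. By (1), next-period skill has slope $m_2'/c_2=1.8$, so $V_2'=1+2(1.8)=4.6$.

We now apply (A7) in period 1. From $s=0.58$, the next gap lies in $[0.304,0.336]$, and $M_1\ge3.056$. At every common offer $y$,
$$d(y)=2.3\,M_1/3.09-2>0.27.$$
From $s'=0.62$, the next gap lies in $[0.266,0.294]$, and $M_1\le3.18$. At every common offer $y$,
$$d(y)=1.45\,M_1/3.09+0.425-2<-0.08.$$
The only candidates are thus $h=1$ at $s$ and $h=0$ at $s'$. On each reachable interval, $V_2'$ and $P_2'$ are constant, so $d'(u)<0$. By (A7), both candidates are equilibria.

Finally, add $\varepsilon s^2$ to both $W$ and $B$. Each of the two reachable intervals is compact and lies strictly inside one terminal regime. By the implicit function theorem, $V_2$ and $P_2$ converge there, with two derivatives, to the functions above as $\varepsilon\downarrow0$. All the strict inequalities therefore persist for small $\varepsilon>0$. Assumption 5 must fail in this instance, since otherwise Proposition 3 would make $h_1^*$ nondecreasing. *Q.E.D.*
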